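# Preservation without Independence: Symmetric Aggregation of Abstract Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the argumentation frameworks of several agents are merged into one framework on the same arguments, a semantic property shared by all of them may be lost. Chen and Endriss showed that, for many properties, the only way to prevent this is a dictatorship, assuming among other axioms that each attack is decided independently. We drop independence and ask what can be preserved by a rule that ignores the names of both agents and arguments. For two or more agents, no such rule preserves complete extensions if there are at least 8 arguments, and none preserves preferred or semi-stable extensions if there are at least 26. No further axiom is needed. In contrast, grounded extensions, stable extensions, and acyclicity can be preserved simultaneously, in polynomial time. For at least 26 arguments, and for rules that are also unanimous and grounded, we determine exactly which combinations of the properties introduced by Chen and Endriss can be preserved. There are two maximal combinations: one contains admissibility, and the other contains nonemptiness of the grounded extension.

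## 1 Introduction

In Dung's theory of abstract argumentation [12], a view on a debate is a directed graph recording which arguments attack which. The members of a group may hold different views of this kind and still reach some of the same conclusions. Chen and Endriss [8, 9] asked when an *aggregation rule*, which merges the individual graphs into one, will *preserve* such shared conclusions. Their answers are largely negative. For example, under standard axioms only dictatorships preserve the acceptability of an argument, the grounded extension, or coherence.

One of these axioms is *independence*, which requires the decision on an attack to depend only on who supports that attack. It is tempting to blame this axiom alone, because without it there is an easy way to preserve everything: return the framework of one of the agents. But that agent has to be chosen somehow. A fixed choice uses the names of the agents. Choosing the lexicographically first framework uses the names of the arguments, which in abstract argumentation are meant to carry no information. This leads to our question:

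> *Which semantic properties can be preserved by a rule that uses neither the names of the agents nor the names of the arguments?*

We call such rules *symmetric*. In voting, the analogous requirement can be unsatisfiable by itself, as two voters with opposite views on two candidates produce a tie [17]. Here there is no such difficulty. A collective framework can be a compromise that nobody submitted, and every quota rule is symmetric. The issue is whether a symmetric compromise can have the right semantics.

The answer separates properties that behave alike under independence. For any number $n\geq 2$ of agents, we prove the following.

- Symmetry alone rules out the preservation of complete extensions for 8 or more arguments, and of preferred or semi-stable extensions for 26 or more.
- For 17 or more arguments, no symmetric, unanimous, and grounded rule preserves argument acceptability, coherence, or ideal extensions.
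- There are symmetric, unanimous, and grounded rules that preserve grounded extensions, stable extensions, conflict-freeness, and acyclicity all at once. We can add either admissibility or nonemptiness of the grounded extension, but for 8 or more arguments we cannot add both.

With at least $4n+12$ arguments, the negative results still hold if we allow the rule to use the names of the agents, provided that it gives no single agent a unique role.

Section 2 recalls the argumentation theory we need, and Section 3 sets up the model. Section 4 contains the results, with three proofs deferred to the appendix. Section 5 places them in the literature and Section 6 concludes.

## 2 Abstract Argumentation

Let $\mathit{Arg}$ be a finite nonempty set of *arguments* and let $m=|\mathit{Arg}|$. An *attack-relation* is an irreflexive relation $R\subseteq \mathit{Arg}\times\mathit{Arg}$. We identify $R$ with the *argumentation framework* $\langle\mathit{Arg},R\rangle$, and write $A\to B$ for an attack and $A\leftrightarrow B$ for a pair of mutual attacks.

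A set $\Delta\subseteq\mathit{Arg}$ *attacks* $B$ if one of its members does, and it *defends* $B$ if it attacks every attacker of $B$. Let $f_R(\Delta)$ be the set of arguments that $\Delta$ defends. The function $f_R$ is monotone. The set $\Delta$ is *conflict-free* if it attacks none of its members, and *admissible* if in addition $\Delta\subseteq f_R(\Delta)$. Its *range* consists of its members and the arguments it attacks.

**Definition 1** ([5, 12, 13]). An admissible set $\Delta$ is

- a **complete extension** if $f_R(\Delta)=\Delta$;
- the **grounded extension** if it is the least complete extension;
- a **preferred extension** if it is an inclusion-maximal admissible set;
- a **stable extension** if its range is $\mathit{Arg}$;
- a **semi-stable extension** if it is complete and its range is inclusion-maximal among those of complete extensions;
- the **ideal extension** if it is the largest admissible set contained in every preferred extension.

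An argument is *credulously* (respectively, *sceptically*) *acceptable* under a semantics if it lies in some (respectively, every) extension. A framework is *coherent* if all its preferred extensions are stable. We use the following standard facts [5, 12, 13].

- **(F1)** Stable extensions are semi-stable, semi-stable extensions are preferred, and preferred extensions are complete. Every admissible set lies in a preferred extension, so its union with the grounded extension is conflict-free.
- **(F2)** The grounded extension is $\bigcup_h f_R^h(\emptyset)$. It is nonempty exactly when some argument is unattacked.
- **(F3)** If the grounded extension is stable, then it is the unique extension under all six semantics. This is the case whenever $R$ is acyclic.

## 3 The Model

We work in the model of Chen and Endriss [8]. There is a set $N=\{1,\dots,n\}$ of *agents*, and **we assume $n\geq2$ throughout**. A *profile* $\mathbf R=(R_1,\dots,R_n)$ consists of one attack-relation on $\mathit{Arg}$ per agent. We write $R^\cap$ and $R^\cup$ for the intersection and the union of these relations.

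### 3.1 Aggregation Rules and Axioms

An *aggregation rule* $F$ maps each profile to a single attack-relation on $\mathit{Arg}$. Examples are the *quota rules*, which accept the attacks with at least $q$ supporters, and the *dictatorships*, which always return the relation of one fixed agent. The quota rule returning $R^\cup$ is the *nomination rule*.

**Definition 2.** $F$ is **unanimous** if $R^\cap\subseteq F(\mathbf R)$ for all $\mathbf R$, and **grounded** if $F(\mathbf R)\subseteq R^\cup$ for all $\mathbf R$.

**Definition 3.** A permutation $\pi$ of $N$ is a **symmetry** of $F$ if $F(R_{\pi(1)},\dots,R_{\pi(n)})=F(\mathbf R)$ for all $\mathbf R$. The rule $F$ is **anonymous** if every permutation of $N$ is a symmetry of $F$.

For a permutation $\sigma$ of $\mathit{Arg}$, let $\sigma(R)=\{(\sigma(A),\sigma(B))\mid (A,B)\in R\}$.

**Definition 4.** $F$ is **equivariant** if $F(\sigma(R_1),\dots,\sigma(R_n))=\sigma(F(\mathbf R))$ for all $\mathbf R$ and $\sigma$. It is **symmetric** if it is anonymous and equivariant.

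The impossibility theorems of [8] assume independence and *neutrality*, which says that two attacks with the same supporters in a profile receive the same decision. A rule with these two properties accepts an attack exactly when its supporters belong to a fixed family of winning coalitions, so it is equivariant. Equivariance is much weaker: the decision on an attack may depend on the entire profile.

### 3.2 Preservation of Semantic Properties

**Definition 5** ([8]). $F$ **preserves** a property of attack-relations if $F(\mathbf R)$ has the property whenever all of $R_1,\dots,R_n$ do.

If a property refers to an argument or a set of arguments, preservation is required for every choice of it. Thus $F$ *preserves complete extensions* if every set that is complete for all agents is complete in $F(\mathbf R)$. Let $\mathcal L$ be the following list, which includes all the properties for which preservation is studied in [8]:

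- conflict-freeness and admissibility;
- being an extension, under each of the six semantics;
- credulous and sceptical acceptability, under each of the six semantics;
- nonemptiness of the grounded extension, acyclicity, and coherence.

Each half of symmetry is compatible with preserving all of $\mathcal L$. Dictatorships are equivariant, and the rule returning the lexicographically first submitted relation is anonymous and neutral. Both are unanimous and grounded. The next example shows what happens when the two halves are combined.

**Example 1.** Let $n=2$ and $\mathit{Arg}=\{A,B,C,D\}$, with

$$R_1:\ A\leftrightarrow C,\ B\leftrightarrow D\qquad\qquad R_2:\ A\leftrightarrow D,\ B\leftrightarrow C .$$

The sets $\{A\}$, $\{B\}$, and $\{A,B\}$ are complete for both agents. Swapping $C$ and $D$ swaps the two relations, so the outcome of a symmetric rule is invariant under this swap.

Suppose all three sets are complete in the outcome. As $\{A,B\}$ is conflict-free, only $C$ and $D$ can attack $A$ or $B$. As $\{B\}$ is complete, $A$ has an attacker, so by invariance both $C$ and $D$ attack it. As $\{A\}$ is admissible, $A$ attacks both. But then $\{A\}$ defends $B$ and is not complete. ▵

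## 4 Preservation Results

We first develop the technique behind our negative results and apply it. We then construct two rules that between them preserve everything that remains.

### 4.1 Symmetric Profiles

Example 1 splits the agents into two equal halves, which requires $n$ to be even. The following notion handles all $n$, as well as rules that are not anonymous.

**Definition 6.** $F$ is of **type $(k,t)$** if there are a set $K$ of $k$ *roles*, a group $\Gamma$ of permutations of $K$, and a surjection $\tau:N\to K$ such that

1. $\Gamma$ has exactly $t$ orbits $K_1,\dots,K_t$, each with at least two elements, and
2. for each $\gamma\in\Gamma$ there is a symmetry $\pi$ of $F$ with $\tau\circ\pi=\gamma\circ\tau$.

**Lemma 1.** *Every anonymous rule is of type $(2,1)$ if $n$ is even, of type $(3,1)$ if $n=3$, and of type $(5,2)$ if $n\geq5$ is odd.*

*Proof.* Let $\Gamma$ be generated by $(1\,2)$, by $(1\,2\,3)$, or by $(1\,2)(3\,4\,5)$, respectively. In the first two cases, distribute the agents evenly over the roles. In the third, assign $(n-3)/2$ agents to each of the roles 1 and 2, and one agent to each of the others. Roles in the same orbit have equally many agents. So for each $\gamma\in\Gamma$ some permutation $\pi$ maps $\tau^{-1}(x)$ onto $\tau^{-1}(\gamma(x))$ for all $x$. By anonymity, $\pi$ is a symmetry. □

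Given a rule $F$ of type $(k,t)$, fix $K$, $\Gamma$, and $\tau$ as in the definition. By the *outcome* of a family $(S_x)_{x\in K}$ of attack-relations we mean $F(S_{\tau(1)},\dots,S_{\tau(n)})$.

**Lemma 2.** *Let $F$ be equivariant and of type $(k,t)$, and let $R$ be the outcome of $(S_x)_{x\in K}$. If a permutation $\sigma$ of $\mathit{Arg}$ and some $\gamma\in\Gamma$ satisfy $\sigma(S_x)=S_{\gamma(x)}$ for all $x\in K$, then $\sigma(R)=R$.*

*Proof.* Take a symmetry $\pi$ with $\tau\circ\pi=\gamma\circ\tau$. Then

$$\sigma(R)=F(S_{\gamma\tau(1)},\dots,S_{\gamma\tau(n)})=F(S_{\tau\pi(1)},\dots,S_{\tau\pi(n)})=R.\qquad\square$$

In each construction below, some arguments are indexed by roles. We write $\sigma_\gamma$ for the permutation that applies $\gamma$ to these indices and fixes all other arguments. We write $Z$ for the set of arguments not named in the construction. Unless stated otherwise, they take part in no attack submitted by an agent.

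### 4.2 Complete, Preferred, and Semi-Stable Extensions

In this subsection we assume neither unanimity nor groundedness, so the outcome need not resemble the profile. We control it by counting orbits.

**Lemma 3.** *Let $R$ be invariant under a group $G$ of permutations of $\mathit{Arg}$ that fixes each of the arguments $E_1,\dots,E_r$. Suppose $R$ has complete extensions $\Delta_1,\dots,\Delta_r$ such that $E_j\in\Delta_\ell$ if and only if $j\neq\ell$. Then at least $r$ orbits of $G$ contain an attacker of one of the $E_j$.*

*Proof.* As $\Delta_\ell$ is complete and omits $E_\ell$, some attacker $X_\ell$ of $E_\ell$ is not attacked by $\Delta_\ell$. For $j\neq\ell$, the set $\Delta_\ell$ defends $E_j$, so $X_\ell$ does not attack $E_j$. But by invariance, every argument in the orbit of $X_j$ attacks $E_j$. Hence $X_1,\dots,X_r$ lie in distinct orbits. □

Our plan is to let each agent split one orbit in two, and to have all agents agree on extensions that need the extra part. For $x\in K$, define

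$$K^x_j=K_j\setminus\{x\}\quad(1\leq j\leq t),\qquad K^x_{t+1}=\{x\}.\tag{1}$$

These $t+1$ sets partition $K$. They are nonempty because no orbit is a singleton, and $\gamma(K^x_j)=K^{\gamma(x)}_j$ for all $\gamma\in\Gamma$.

**Theorem 4.** *For $m\geq8$, and already for $m\geq4$ if $n$ is even, no symmetric rule preserves complete extensions. More generally, no equivariant rule of type $(k,t)$ does so if $m\geq k+t+1$.*

*Proof.* By Lemma 1, it suffices to prove the general statement. Name arguments $C_y$ for $y\in K$ and $E_1,\dots,E_{t+1}$. Let $S_x$ consist of the attacks $E_j\leftrightarrow C_y$ for all $j$ and all $y\in K_j^x$. Then $\sigma_\gamma(S_x)=S_{\gamma(x)}$. By Lemma 2, the outcome $R$ is invariant under $G=\{\sigma_\gamma\mid\gamma\in\Gamma\}$.

For any $J\subseteq\{1,\dots,t+1\}$, the set $Z\cup\{E_j\mid j\in J\}$ is complete in every $S_x$. It is admissible, because each $E_j$ attacks its own attackers. It defends no $C_y$, because $C_y$ is attacked by some $E_j$ and the set attacks no $E_j$. It defends no $E_\ell$ with $\ell\notin J$, because $E_\ell$ has an attacker that only $E_\ell$ attacks.

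Suppose all these sets are complete in $R$. Then $Z\cup\{E_1,\dots,E_{t+1}\}$ is conflict-free in $R$, so all attackers of the $E_j$ are among the $C_y$. These form only $t$ orbits of $G$. But Lemma 3, applied to the sets omitting exactly one $E_\ell$, requires $t+1$ orbits. □

Distinct preferred extensions cannot have a conflict-free union, so the preferred semantics calls for a different construction. It is given in the appendix and yields a stronger conclusion.

**Theorem 5.** *Let $F$ be symmetric and $m\geq26$. Then there are a profile $\mathbf R$ and a set that is a preferred and semi-stable extension for every agent, but is not even a complete extension of $F(\mathbf R)$. The same holds if $F$ is equivariant and of type $(k,t)$ and $m\geq3k+\max\{17-3t,\,2t+2\}$.*

In particular, such a rule preserves neither preferred nor semi-stable extensions. The word "complete" in the theorem cannot be replaced by "admissible", since the nomination rule preserves admissibility [8, Theorem 3].

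### 4.3 Acceptability, Coherence, and Ideal Extensions

Symmetry alone does not exclude the next group of properties. The rule that always returns the empty relation preserves acceptability and coherence. Ideal extensions are preserved, for $m\geq2$, by returning $\Delta\times(\mathit{Arg}\setminus\Delta)$ when the agents share an ideal extension $\Delta\neq\emptyset$, and all possible attacks otherwise. These rules disregard the attacks that were submitted. The appendix shows that this is unavoidable.

**Theorem 6.** *Let $P$ be credulous or sceptical acceptability under one of the six semantics, or coherence, or being the ideal extension. For $m\geq17$, no symmetric, unanimous, and grounded rule preserves $P$. More generally, no equivariant, unanimous, and grounded rule of type $(k,t)$ does so if $m\geq2k+7$.*

### 4.4 Grounded Extensions, Stable Extensions, and Acyclicity

For $m\geq5$, the only unanimous, grounded, neutral, and independent rules that preserve grounded extensions are the dictatorships [8, Theorem 4]. This impossibility does disappear with independence. Let

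$$\mathcal C=\{\text{conflict-freeness, acyclicity, being the grounded extension, being a stable extension}\}.$$

We define two rules, $F_{\mathrm{adm}}$ and $F_{\mathrm{ne}}$. They differ only in the last of three cases. Write $\mathit{Att}_i(B)$ for the set of attackers of $B$ in $R_i$.

**Case 1: every $R_i$ is acyclic.** We settle the arguments in rounds. An argument is settled as soon as, according to some agent, all its attackers are. Formally, let

$$L_0=\emptyset,\qquad L_{h+1}=\{B\mid \mathit{Att}_i(B)\subseteq L_h\text{ for some }i\in N\}.$$

These sets increase, and they exhaust $\mathit{Arg}$ because $R_1$ is acyclic. Let $h(B)$ be the least $h$ with $B\in L_{h+1}$. Let $I(B)$ be the nonempty set of agents $i$ with $\mathit{Att}_i(B)\subseteq L_{h(B)}$. Let $\Delta^\cap$ be the intersection of the agents' grounded extensions. In the outcome, the set of attackers of $B$ is

$$\bigcap_{i\in N}\mathit{Att}_i(B)\ \text{ if }B\in \Delta^\cap,\qquad\qquad \bigcup_{i\in I(B)}\mathit{Att}_i(B)\ \text{ otherwise.}$$

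**Case 2: Case 1 does not apply, and all agents have the same grounded extension $\Delta$.** Let $O_i$ be the set of arguments attacked by $\Delta$ in $R_i$, and let $O=\bigcap_iO_i$. Let $U_i=\mathit{Arg}\setminus(\Delta\cup O_i)$ be the set of arguments that agent $i$ leaves undecided. The outcome is

$$R^\cap\ \cup\ \{(A,B)\in R^\cup\mid B\in O\}\ \cup\ \bigcup_{i\in N}\bigl(R_i\cap(U_i\times U_i)\bigr).\tag{2}$$

Thus an agent may nominate attacks on arguments that everyone rejects, and attacks between arguments that she leaves undecided. All other attacks need unanimous support.

**Case 3: otherwise.** $F_{\mathrm{adm}}$ returns $R^\cup$. The rule $F_{\mathrm{ne}}$ returns $R^\cup$ without the attacks on those arguments that are unattacked for at least one agent.

**Theorem 7.** *For all $m$ and $n$, the rules $F_{\mathrm{adm}}$ and $F_{\mathrm{ne}}$ are symmetric, unanimous, grounded, and computable in polynomial time. Both preserve every property in $\mathcal C$. In addition, $F_{\mathrm{adm}}$ preserves admissibility and $F_{\mathrm{ne}}$ preserves nonemptiness of the grounded extension.*

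*Proof.* Every set in the definitions is computable in polynomial time, and none of the definitions refers to the name of an agent or an argument. In each case the outcome $R$ satisfies $R^\cap\subseteq R\subseteq R^\cup$. The second inclusion implies that conflict-freeness is preserved. We check the other properties case by case.

*Case 1.* Every attacker $A$ of $B$ in $R$ lies in $L_{h(B)}$, so $h(A)<h(B)$. Hence $R$ is acyclic, and in particular it has an unattacked argument.

Let $T$ be admissible for all agents. By (F1) and (F3), $T\subseteq\Delta^\cap$. If $B$ attacks some $A\in T$ in $R$, then this attack is unanimous. So $B\notin\Delta^\cap$, and $T$ meets $\mathit{Att}_i(B)$ for every $i$. Hence $T$ attacks $B$ in $R$, and $T$ is admissible in $R$.

By (F3), a common grounded extension is the same thing as a common stable extension, and such a set equals $\Delta^\cap$. It attacks every $B\notin\Delta^\cap$ in every $R_i$, and therefore in $R$. So it is stable in $R$. As $R$ is acyclic, it is also the grounded extension of $R$.

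*Case 2.* Some agent's relation has a cycle, so acyclicity imposes no requirement. Note that every argument outside $\Delta$ lies in $O\cup U_i$ for some $i$.

We first show that $f_R(\Delta)\subseteq\Delta$. If $B\in O$, then $\Delta$ attacks $B$ in $R$ and, being conflict-free, does not defend it. If $B\in U_i$, then $B$ has an attacker $A$ in $R_i$ with $A\notin O_i$, because $\Delta$ is complete in $R_i$. Also $A\notin\Delta$, because $B\notin O_i$. So $A\in U_i$ and $(A,B)\in R$. None of the three terms of (2) contains an attack from $\Delta$ on $A$, so $\Delta$ does not defend $B$ in $R$. By (F2) and monotonicity, the grounded extension of $R$ is contained in $\Delta$.

For the converse, we show $f_{R_1}^h(\emptyset)\subseteq f_R^h(\emptyset)$ by induction on $h$, the case $h=0$ being trivial. Let $A\in f_{R_1}^{h+1}(\emptyset)\subseteq\Delta$ and $(B,A)\in R$. This attack can only come from the first term of (2). As $\Delta$ defends $A$ for every agent, $B\in O$. Some member of $f_{R_1}^h(\emptyset)$ attacks $B$ in $R_1$, and the second term of (2) retains this attack. So $A\in f_R^{h+1}(\emptyset)$. Thus $\Delta$ is the grounded extension of $R$, which also takes care of nonemptiness.

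Now let $T$ be admissible for all agents. By (F1), $T\cup\Delta$ is conflict-free in each $R_i$, so $T\subseteq\Delta\cup U_i$. This implies:

$$\text{if }B\in O\cup U_i\text{ and }T\text{ attacks }B\text{ in }R_i,\text{ then }T\text{ attacks }B\text{ in }R.\tag{3}$$

Indeed, for $B\in O$ the second term of (2) applies. For $B\in U_i$, the attacker in $T$ is not in $\Delta$, so it is in $U_i$ and the third term applies.

Suppose $(B,A)\in R$ with $A\in T$. As $A\notin O$, this attack comes from the first or the third term. Either way, there is an $i$ with $(B,A)\in R_i$ and $B\in O\cup U_i$. For the first term, this uses that $B\notin\Delta$. Since $T$ is admissible in $R_i$, (3) shows that $T$ attacks $B$ in $R$. So $T$ is admissible in $R$.

If $T$ is even stable for all agents, then $\Delta\subseteq T$. Each $B\notin T$ then lies in some $O\cup U_i$, and (3) shows that $T$ is stable in $R$.

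*Case 3.* Neither acyclicity nor being the grounded extension imposes a requirement. A common stable extension $T$ contains every argument that is unattacked for some agent. So both rules retain all submitted attacks on arguments outside $T$, and $T$ remains stable.

Under $F_{\mathrm{adm}}$, any attack on a common admissible set comes from some $R_i$, which also supplies a counterattack. Under $F_{\mathrm{ne}}$, an argument that is unattacked for some agent is unattacked in the outcome. □

### 4.5 Admissibility versus Nonemptiness

The two rules cannot be merged into one.

**Theorem 8.** *For $m\geq8$, no symmetric, unanimous, and grounded rule preserves both admissibility and nonemptiness of the grounded extension. More generally, no equivariant, unanimous, and grounded rule of type $(k,t)$ does so if $m\geq k+t+1$.*

*Proof.* By Lemma 1, it suffices to prove the general statement. Name arguments $A$, $B_1,\dots,B_t$, and $C_y$ for $y\in K$. Let $S_x$ consist of

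- $B_j\to A$ for all $j$,
- $B_j\leftrightarrow C_y$ for all $j$ and all $y\in K_j\setminus\{x\}$, and
- an attack from $A$ on each member of $Z$.

In $S_x$, the argument $C_x$ is unattacked and each set $\{B_j\}$ is admissible. The set $T=\{A\}\cup\{C_y\mid y\in K\}$ is admissible too, because each $K_j\setminus\{x\}$ is nonempty. As $\sigma_\gamma(S_x)=S_{\gamma(x)}$, the outcome $R$ is invariant under every $\sigma_\gamma$.

Suppose these sets are admissible in $R$. By unanimity, all members of $Z$ are attacked and each $B_j$ attacks $A$. So $T$ attacks $B_j$. By groundedness, it does so through some $C_y$ with $y\in K_j$. As $\{B_j\}$ is admissible, $B_j$ attacks this $C_y$. By invariance, it attacks every $C_y$ with $y\in K_j$. Thus every argument is attacked in $R$, and the grounded extension of $R$ is empty. □

We can now answer our question for every subset of $\mathcal L$.

**Theorem 9.** *Let $m\geq26$ and $\mathcal P\subseteq\mathcal L$. There is a symmetric, unanimous, and grounded rule preserving all properties in $\mathcal P$ if and only if*

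$$\mathcal P\subseteq\mathcal C\cup\{\text{admissibility}\}\quad\text{or}\quad\mathcal P\subseteq\mathcal C\cup\{\text{nonemptiness of the grounded extension}\}.$$

*Proof.* Theorem 7 gives sufficiency. Theorems 4, 5, and 6 exclude each property that belongs to neither set. Theorem 8 excludes the combination of the two properties outside $\mathcal C$ that remain. □

### 4.6 Weakening Anonymity

A rule can treat agents equally without being anonymous. It might, for example, seat them at a round table and be invariant under rotations only. Following Bartholdi et al. [1], we measure equal treatment by the group of symmetries of the rule. Say that $F$ **singles out** agent $i$ if every symmetry of $F$ fixes $i$. To single out nobody is a weak requirement: each agent need only share her role with one other.

**Theorem 10.** *Let $m\geq4n+12$. Every equivariant rule that preserves complete, preferred, or semi-stable extensions singles out an agent. Moreover, the equivalence in Theorem 9 holds with "symmetric" replaced by "equivariant and singling out no agent".*

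*Proof.* Suppose $F$ singles out no agent. Take $K=N$, let $\tau$ be the identity, and let $\Gamma$ be the group of symmetries of $F$. This shows that $F$ is of type $(n,t)$ for some $t\leq n/2$. The bounds in Theorems 4, 5, 6, and 8 are then at most $\max\{3n+14,\,4n+2\}\leq4n+12$, so all four theorems apply. Conversely, the rules of Theorem 7 are anonymous and so single out no agent. □

Here the number of arguments has to depend on $n$. The next result shows that, for prime $n$, a linear bound is optimal up to a constant factor. Its proof, in the appendix, adapts a coprimality argument of Bubboloni and Gori [4].

**Proposition 11.** *If every prime factor of $n$ exceeds $m$, then there is an equivariant, unanimous, and grounded rule that singles out no agent and preserves every property of attack-relations.*

## 5 Related Work

The closest work is that of Chen and Endriss [8], from which we take the model and the notion of preservation. Their journal article [9] covers six semantics and proves further dictatorship theorems, including one for preferred extensions. Chen [7] carries the approach over to bipolar frameworks. These impossibility theorems build on the work of Endriss and Grandi on graph aggregation [16], and they assume independence. Ours do not, and Theorems 4 and 5 also dispense with unanimity and groundedness. The conclusion is necessarily weaker than dictatorship, since any *representative-voter rule* [16], which returns one of the submitted graphs, preserves everything. The treatment of conflict-freeness and of the nomination rule in our proof of Theorem 7 is taken from [8].

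Coste-Marquis et al. [10] study distance-based merging, which violates independence and may return several frameworks. Dunne, Marquis, and Wooldridge [15] propose postulates that include anonymity and forms of preservation. Delobelle et al. [11] test concrete operators against these postulates and suggest that some are too demanding. Theorems 4 and 5 support this view for rules that return a single framework.

The conflict between equal treatment of voters, equal treatment of alternatives, and resoluteness is classical. See Moulin [17], Bubboloni and Gori [4], and Xia [18]. Lemma 2 is the standard observation of that literature, namely that an outcome inherits the symmetries of its profile. For winners, rankings, and committees, the basic obstacle is that no invariant outcome may exist. In our setting invariant outcomes always exist, and the work lies in determining which extensions they can have.

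That task is related to *realisability*, the question of which families of sets arise as the extensions of a framework [2, 14]. Our proof of Theorem 5 borrows from this area the use of never-accepted arguments to control defence. In these terms, Example 1 shows that a family of complete extensions can have a symmetry shared by no framework on the same arguments that has those extensions.

Finally, the relations between $R^\cap$ and $R^\cup$ are the completions of an attack-incomplete framework [3], so Theorem 7 can be read as selecting a completion canonically. In Case 2, the grounded extension of the outcome attacks exactly those arguments that it attacks for every agent. This mirrors the sceptical operator of Caminada and Pigozzi [6], who aggregate labellings of one fixed framework.

## 6 Conclusion

We have separated two sources of impossibility in collective argumentation. For grounded extensions, the obstacle is removed by giving up independence and replacing neutrality with equivariance. For complete, preferred, and semi-stable extensions, once there are enough arguments, the group can be sure of keeping its shared conclusions only by treating some agents or some arguments unequally. For unanimous and grounded rules, the same holds for acceptability, coherence, and ideal extensions.

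Two limitations should be kept in mind. Our negative results use highly symmetric profiles, and we make no claim about how often these occur. They also concern rules that return a single framework on the original arguments, so they do not cover lotteries, sets of tied frameworks, or outcomes with auxiliary arguments.

Several questions remain open. First, we have not optimised the constants 8, 17, and 26. Second, one could ask which parts of Theorem 7 survive if monotonicity is also required. Third, it would be interesting to know how many auxiliary arguments a symmetric rule needs in order to preserve complete extensions.

## Appendix: Remaining Proofs

### Proof of Theorem 5

For the three types in Lemma 1, the general bound equals 20, 23, and 26. So it suffices to prove the statement for type $(k,t)$.

*Construction.* Let $r=\max\{t+1,4\}$. Extend $K$ to a set $K^+$ by adding $r-1-t$ points, each fixed by $\Gamma$. Then $\Gamma$ has $r-1$ orbits $K_1,\dots,K_{r-1}$ on $K^+$. For $x\in K$, put $K^x_j=K_j\setminus\{x\}$ for $j<r$, and $K^x_r=\{x\}$. As in (1), these are $r$ nonempty sets partitioning $K^+$, and $\gamma(K_j^x)=K_j^{\gamma(x)}$.

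Name arguments $B_1,\dots,B_r$ and $E_1,\dots,E_r$, with indices read modulo $r$, and $C_{y,h}$ for $y\in K^+$ and $h\in\mathbb Z_3$. Their number is

$$2r+3(k+r-1-t)=3k+\max\{17-3t,\,2t+2\}.$$

For $x\in K$, let $S_x$ consist of the following attacks:

- $C_{y,h}\to C_{y,h+1}$ for all $y$ and $h$;
- $B_j\to B_\ell$ whenever $j-\ell\not\equiv0,\pm1\pmod r$;
- $C_{y,h}\to E_\ell$ for all $\ell$, all $y\in K^x_\ell$, and all $h$;
- $B_j\to C_{y,h}$ for all $\ell$, all $y\in K^x_\ell$, all $h$, and all $j\notin\{\ell,\ell+1\}$.

Define $\Delta_\ell=\{B_\ell,B_{\ell+1}\}\cup\{E_j\mid j\neq\ell\}\cup Z$. These sets do not depend on $x$.

*Each $\Delta_\ell$ is admissible in $S_x$.* It is conflict-free, and $B_\ell$ and $B_{\ell+1}$ attack their own attackers. For $j\neq\ell$ we have $\{\ell,\ell+1\}\neq\{j,j+1\}$, so one of $B_\ell$ and $B_{\ell+1}$ attacks all attackers of $E_j$.

*Each admissible set $T$ of $S_x$ lies in some $\Delta_\ell$.* Suppose $C_{y,h}\in T$. Then $T$ contains an attacker of $C_{y,h-1}$. This is either $C_{y,h+1}$, which $C_{y,h}$ attacks, or some $B_j$, which also attacks $C_{y,h}$. Both contradict conflict-freeness, so $T$ contains no $C_{y,h}$.

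Distinct arguments $B_j$ in $T$ have cyclically adjacent indices. As $r\geq4$, they all lie in $\{B_\ell,B_{\ell+1}\}$ for some $\ell$. The argument $E_\ell$ has attackers, since $K^x_\ell\neq\emptyset$, and $T$ attacks none of them. So $E_\ell\notin T$, and $T\subseteq\Delta_\ell$.

*Each $\Delta_\ell$ is preferred and semi-stable in $S_x$.* The argument $E_\ell$ is outside the range of $\Delta_\ell$ and belongs to every other $\Delta_j$. Hence the sets $\Delta_\ell$ are pairwise incomparable, and so are their ranges. By the two previous steps, they are exactly the preferred extensions, and each has maximal range.

*Some $\Delta_\ell$ is not complete in the outcome $R$.* Let $\rho$ map each $C_{y,h}$ to $C_{y,h+1}$ and fix all other arguments. We have $\rho(S_x)=S_x$ and $\sigma_\gamma(S_x)=S_{\gamma(x)}$. By Lemma 2, $R$ is invariant under the group $G$ generated by $\rho$ and the $\sigma_\gamma$. This group fixes each $E_j$ and has $r-1$ orbits on the arguments $C_{y,h}$.

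Suppose every $\Delta_\ell$ is complete in $R$, and fix $j$. Each argument other than the $C_{y,h}$ lies together with $E_j$ in some $\Delta_\ell$:

- for $B_a$, take $\ell\in\{a-1,a\}$ with $\ell\neq j$;
- for $E_a$, take $\ell\notin\{a,j\}$;
- for a member of $Z$, take any $\ell\neq j$.

By conflict-freeness, all attackers of $E_j$ are therefore among the $C_{y,h}$. So only $r-1$ orbits can contain an attacker of one of $E_1,\dots,E_r$, contradicting Lemma 3. □

### Proof of Theorem 6

By Lemma 1, it suffices to prove the statement for type $(k,t)$. Name $2k+4$ *core* arguments: $A$, $B$, $V$, $W$, and $C_x$, $D_x$ for $x\in K$. For $X\subseteq K$, let $S^X$ contain the attacks

$$B\to C_y\ \ (y\notin X),\qquad C_y\to D_x\ \ (y\neq x),\qquad C_x\to V,\quad D_x\to W\ \ (x\in K),\qquad V\to A,\quad W\to A.$$

There are three variants, depending on the property $P$.

- For *acceptability*, $S^X$ contains nothing else.
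- For *coherence*, add a cycle $H_0\to H_1\to H_2\to H_0$ on three further arguments, each attacked by $A$.
- For *ideal extensions*, take two further arguments $A'$ and $B'$. Add $A\leftrightarrow A'$ and $B\leftrightarrow B'$, and let $B'$ attack every core argument.

Each variant names at most $2k+7$ arguments. Two claims hold in all three.

**(a)** *If $X=\{x\}$, then $T_x=\{B,C_x,D_x,A\}\cup Z$ is stable in $S^X$.* This set is conflict-free. The argument $B$ attacks the other $C_y$ and, if present, $B'$. The argument $C_x$ attacks $V$ and the other $D_y$. The argument $D_x$ attacks $W$. Finally, $A$ attacks $A'$ or the $H_h$, if present.

**(b)** *If $|X|\neq1$, then no admissible set of $S^X$ contains $A$.* Let $T$ be admissible with $A\in T$. Then $B'\notin T$, so $T$ does not attack $B$. As $T$ attacks $V$, it contains some $C_x$. This $C_x$ cannot be attacked by $B$, so $x\in X$. As $T$ attacks $W$, it contains some $D_{x'}$, and so it attacks every $C_y$ with $y\neq x'$. It can only do this through $B$, so $X\subseteq\{x'\}$. Hence $|X|=1$.

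Now let $S_x=S^{\{x\}}$. The intersection of these relations is $S^K$ and their union is $S^\emptyset$. By unanimity and groundedness, the outcome is $S^X$ for some $X\subseteq K$. We have $\sigma_\gamma(S^Y)=S^{\gamma(Y)}$ for all $Y\subseteq K$, so Lemma 2 shows that $X$ is a union of orbits of $\Gamma$. Therefore $|X|\neq1$, and (b) applies to the outcome.

*Acceptability.* All relations involved are acyclic, so by (F3) each has a single extension, the same under all six semantics. This extension contains $A$ for every agent by (a), and omits $A$ in the outcome by (b).

*Coherence.* In $S_x$, the arguments in $\{B,C_x\}\cup Z$ are unattacked. Moreover, $\{B\}$ defends $D_x$, and $\{C_x,D_x\}$ defends $A$. So the stable extension $T_x$ is the grounded extension, and $S_x$ is coherent by (F3).

A stable extension of the outcome would omit $A$, by (b). It would then contain each $H_h$ if and only if it omits the predecessor of $H_h$ on the cycle, which is impossible on a cycle of length 3. So the outcome has a preferred extension but no stable one, and is not coherent.

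*Ideal extensions.* In $S_x$, both $T_x$ and $\{A',B'\}\cup Z$ are stable, and their intersection is $Z$. The set $Z$ is admissible and lies in every preferred extension. So $Z$ is the ideal extension of every agent.

In the outcome, every preferred extension $T$ omits $A$, by (b). Since $A'$ is in conflict only with $A$, and attacks it, $T\cup\{A'\}$ is admissible. Hence $A'\in T$. As $\{A'\}$ is admissible, $A'$ belongs to the ideal extension of the outcome, which therefore differs from $Z$. □

### Proof of Proposition 11

Identify $N$ with $\mathbb Z_n$. The group $\mathbb Z_n\times\mathrm{Sym}(\mathit{Arg})$ acts on profiles by

$$(a,\sigma)\cdot\mathbf R=(\sigma(R_{i+a}))_{i\in\mathbb Z_n}.$$

Choose a representative $\mathbf R^*$ of each orbit, and define $F((a,\sigma)\cdot\mathbf R^*)=\sigma(R^*_0)$.

To see that $F$ is well defined, we must show that $\sigma(R_0^*)=R_0^*$ whenever $(a,\sigma)$ fixes $\mathbf R^*$. In that case its $n$-th power $(0,\sigma^n)$ also fixes $\mathbf R^*$, so $\sigma^n(R_0^*)=R_0^*$. The order of $\sigma$ divides $m!$ and is therefore coprime to $n$. So $\sigma$ is a power of $\sigma^n$, and the claim follows.

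By construction, $F$ is equivariant and every cyclic shift of the agents is a symmetry of $F$. Thus $F$ singles out no agent. It always returns one of the submitted relations, so it is unanimous and grounded and preserves every property. □
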